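\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\barZ}{\bar{\mathcal{Z}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Direct Convergence Proof for\\ Moreau Envelope Learning ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Nguyen, Tran, Nguyen, and Nghiem: ADMM with a learned Moreau envelope (MEL-ADMM) converges to a solution of the associated surrogate problem.
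A classical supremum formula turns the two tangent bounds of the learned model into a subgradient relation for the surrogate objective.
Expanding one square then gives convergence of the primal and dual iterates.
The proof covers every relaxation parameter in $(0,2)$ and allows the Lipschitz constant of the learned gradient to equal the penalty parameter.
It uses no conjugate calculus, no proximal operator, and no convergence theorem for splitting or fixed-point methods.
The same square also proves convergence of the over-relaxed splitting variant sMEL-ADMM, which those authors left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Alternating Direction Method of Multipliers (ADMM) handles the objective and the constraints of a convex program in separate steps \citep{boyd2011}.
The step for the objective is itself a minimization problem, and it can dominate the running time.

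In the LEAF framework of \citet{nguyen2026}, this step becomes one gradient evaluation of a convex neural network $g$, trained to imitate the Moreau envelope of the objective.
The resulting algorithm is called Moreau Envelope Learning ADMM (MEL-ADMM).
Their main theorem says that it converges to a constrained minimizer of the convex function $\hat f$ whose envelope is exactly $g$.
Their proof has three stages: construct $\hat f$ by conjugate duality, recognize the learned step as a proximal step for $\hat f$, and invoke the convergence theorem of \citet{eckstein1992} for relaxed ADMM.
Each stage delegates its work to general theorems.

This paper proves the theorem directly from the updates.
Convergence needs only one fact about $\hat f$, namely that $\nabla g(q)$ is a subgradient of $\hat f$ at the point returned by the learned step.
That fact takes two lines once $\hat f$ is written as a supremum of translates of $g$.

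The paper makes two contributions.
\begin{itemize}
\item \textit{An elementary proof at full strength}: We prove the theorem under its original hypotheses, including the construction of $\hat f$ and convergence of the multipliers. The whole argument is contained in Appendices~\ref{appx:lemma} and~\ref{appx:main}.
\item \textit{Over-relaxation for the splitting variant}: The same computation shows that sMEL-ADMM converges for every relaxation parameter $\gamma\in(0,2)$. \citet{nguyen2026} prove the case $\gamma=1$, run their experiments with $\gamma=1.6$, and leave $\gamma>1$ open.
\end{itemize}

Section~\ref{sec:lit} discusses earlier proofs and identifies what we borrow from them.
Sections~\ref{sec:problem} and~\ref{sec:algorithms} set up the problem and the algorithms.
Section~\ref{sec:analysis} states the results and compares the proofs, and Section~\ref{sec:conclusion} closes the discussion.

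\section{Literature review}
\label{sec:lit}

Three lines of work bear on the theorem: (i) inversion of the Moreau envelope, (ii) convergence of ADMM, and (iii) splitting methods with learned steps.

\medskip
\noindent{\bf Inverting the Moreau envelope.}
The characterization of envelopes among convex functions is due to \citet[Proposition~9.b]{moreau1965}.
\citet[Theorem~2.1]{bauschke2010} give a short proof by conjugate calculus.
They deduce from it the Baillon--Haddad theorem, which says that a nonexpansive gradient of a convex function is firmly nonexpansive.
\citet{hiriart1989} recover the underlying function explicitly as a deconvolution.
Formula~\eqref{eq:fhat} below is theirs, and the statement of Lemma~\ref{lem:surrogate} is classical.
We verify it directly.

\medskip
\noindent{\bf Convergence of ADMM.}
\citet{eckstein1992} treat relaxed ADMM as Douglas--Rachford splitting for the dual problem, and treat that in turn as a proximal point method.
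A shorter route writes the iteration as an average of the identity and a composition of two nonexpansive reflections, and applies the Krasnosel'ski\u{\i}--Mann theorem; see \citet{eckstein2015}.
Direct estimates are also known.
For $\gamma=1$, \citet[Appendix~A]{boyd2011} obtain convergence of residuals and objective values.
\citet{svaiter2018} gives a streamlined proof for the unrelaxed Douglas--Rachford method in Hilbert space, in which the distance to every primal-dual solution is nonincreasing.

Svaiter's argument is the closest to Appendix~\ref{appx:main}.
We share its use of an arbitrary primal-dual solution as a reference point, and the first bound in \eqref{eq:descent} is the observation in his Lemma~1.2.
Our Lyapunov function is the squared error in the Douglas--Rachford variable of \citet{lions1979}.
The weighting in Appendix~\ref{appx:split} was suggested by the analysis of constraint-wise relaxation in \citet{lin2026}.

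\medskip
\noindent{\bf Learned steps.}
\citet[Proposition~15]{hertrich2021} prove convergence of plug-and-play ADMM when the learned map is firmly nonexpansive.
\citet{hurault2022} study gradient steps on a possibly nonconvex $C^2$ potential whose gradient has Lipschitz constant below one, and obtain convergence to stationary points.
For sMEL-ADMM, \citet{nguyen2026} rely on a three-block result of \citet{chen2016}, which is the source of their restriction to $\gamma=1$.

\section{Problem Formulation}
\label{sec:problem}

We begin with notation.
The Euclidean inner product and norm on $\R^n$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.
The class $\Gamma_0(\R^n)$ consists of the proper, lower semi-continuous, convex functions.
We write $s\in\partial h(z)$ when $h(z)$ is finite and $h(y)\ge h(z)+\ip{s}{y-z}$ for all $y$.
For a nonempty closed convex set $\calC$, we write $s\in N_\calC(z)$ when $z\in\calC$ and $\ip{s}{y-z}\le0$ for all $y\in\calC$.
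This last relation is preserved under limits of $(z,s)$ and under positive scaling of $s$.
The first-order condition for the projection $\Pi_\calC$ is
\begin{equation}
\label{eq:proj}
x-\Pi_\calC(x)\in N_\calC(\Pi_\calC(x)).
\end{equation}
If $s\in\partial h(z)$ and $s'\in\partial h(z')$, or if $s\in N_\calC(z)$ and $s'\in N_\calC(z')$, then adding the two defining inequalities gives
\begin{equation}
\label{eq:mono}
\ip{z-z'}{s-s'}\ge0.
\end{equation}

\subsection{Optimization problem}

Let $\calZ\subseteq\R^n$ be closed and convex, let $\calA=\{z\in\R^n\mid Az=b\}$, and assume that $\barZ=\calZ\cap\calA$ is nonempty.
The task addressed by LEAF is to minimize a function $f\in\Gamma_0(\R^n)$ over $\barZ$.

\subsection{Moreau envelopes}

For a penalty parameter $\rho>0$, the Moreau envelope of $h\in\Gamma_0(\R^n)$ is
\[
M_{\frac1\rho}h(q)=\inf_{y}\Big\{h(y)+\frac\rho2\|q-y\|^2\Big\}.
\]
The algorithms see $f$ only through a model $g$ of $M_{\frac1\rho}f$.
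Our \emph{standing assumption} is that $g:\R^n\to\R$ is convex and differentiable, and that $\nabla g$ is $L$-Lipschitz continuous with $L\le\rho$.
In \citet{nguyen2026}, $g$ is an input convex neural network \citep{amos2017} with these properties.
Its architecture plays no role here.

\section{Learning-Enabled ADMM}
\label{sec:algorithms}

Both algorithms below are due to \citet{nguyen2026}.
Their initial points are arbitrary.

\subsection{The MEL-ADMM algorithm}

Given $w^0,\alpha^0\in\R^n$ and a relaxation parameter $\gamma$, MEL-ADMM iterates
\begin{subequations}
\label{eq:mel}
\begin{align}
\hat z^{i+1}&=q^i-\rho^{-1}\nabla g(q^i),\qquad q^i=w^i+\rho^{-1}\alpha^i,\label{eq:mel-z}\\
\tilde z^{i+1}&=\gamma\hat z^{i+1}+(1-\gamma)w^i,\label{eq:mel-relax}\\
w^{i+1}&=\Pi_{\barZ}(\tilde z^{i+1}-\rho^{-1}\alpha^i),\label{eq:mel-w}\\
\alpha^{i+1}&=\alpha^i+\rho(w^{i+1}-\tilde z^{i+1}).\label{eq:mel-alpha}
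\end{align}
\end{subequations}

\subsection{The splitting MEL-ADMM (sMEL-ADMM) algorithm}

The splitting variant projects onto $\calZ$ and $\calA$ separately.
It has two more variables $v,\beta\in\R^n$ and replaces \eqref{eq:mel-w} with
\begin{subequations}
\label{eq:smel}
\begin{align}
w^{i+1}&=\Pi_\calZ\big(\tfrac12(\tilde z^{i+1}+v^i-\rho^{-1}\alpha^i-\rho^{-1}\beta^i)\big),\label{eq:smel-w}\\
v^{i+1}&=\Pi_\calA(w^{i+1}+\rho^{-1}\beta^i),\label{eq:smel-v}\\
\beta^{i+1}&=\beta^i+\rho(w^{i+1}-v^{i+1}).\label{eq:smel-beta}
\end{align}
\end{subequations}

\section{Theoretical Analysis}
\label{sec:analysis}

Define the surrogate objective by
\begin{equation}
\label{eq:fhat}
\hat f(z)=\sup_{u\in\R^n}\Big\{g(z+u)-\frac\rho2\|u\|^2\Big\}.
\end{equation}
Part (i) of the next lemma is all that the convergence proof uses.
Part (ii) confirms that $\hat f$ is the surrogate of \citet{nguyen2026}.

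\begin{lemma}
\label{lem:surrogate}
Under the standing assumption:
\begin{itemize}
\item[(i)] $\nabla g(q)\in\partial\hat f\big(q-\rho^{-1}\nabla g(q)\big)$ for every $q\in\R^n$;
\item[(ii)] $\hat f$ is the unique member of $\Gamma_0(\R^n)$ with $M_{\frac1\rho}\hat f=g$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof}: Given in Appendix~\ref{appx:lemma}.

\medskip
The surrogate problem is
\begin{equation}
\label{eq:surrogate}
\text{minimize }\ \hat f(z)\quad\text{s.t.}\quad z\in\barZ.
\end{equation}
A \emph{primal-dual solution} is a pair $(\hat z^\star,\hat\alpha^\star)$ with
\begin{equation}
\label{eq:kkt}
\hat\alpha^\star\in\partial\hat f(\hat z^\star),\qquad-\hat\alpha^\star\in N_{\barZ}(\hat z^\star).
\end{equation}
Any such $\hat z^\star$ solves \eqref{eq:surrogate}, because $\hat f(z)-\hat f(\hat z^\star)\ge\ip{\hat\alpha^\star}{z-\hat z^\star}\ge0$ for $z\in\barZ$.
We can now state the main theorem of \citet[Section~5]{nguyen2026}, with all the limits asserted in their proof.

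\begin{theorem}
\label{thm:main}
Let $L\le\rho$ and $\gamma\in(0,2)$, and suppose that \eqref{eq:kkt} has a solution.
For every initial point, the MEL-ADMM iterates satisfy
\[
\hat z^i\to\hat z^\star,\qquad w^i\to\hat z^\star,\qquad\alpha^i\to\hat\alpha^\star
\]
for some primal-dual solution $(\hat z^\star,\hat\alpha^\star)$.
In particular, MEL-ADMM converges to an optimal solution of \eqref{eq:surrogate}.
\end{theorem}
\noindent{\bf Proof}: Given in Appendix~\ref{appx:main}.

\begin{remark}[Comparison of proofs]
The shortest alternative we know combines \citet[Theorem~2.1]{bauschke2010} with the reflection argument described in Section~\ref{sec:lit}.
Table~\ref{tab:compare} lists what each route requires.
The earlier routes move from $g$ to conjugates, then to a proximal operator, then to a fixed-point iteration, and finally back to \eqref{eq:kkt}.
Our ingredients are classical, and the simplification consists in removing these conversions.
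Lemma~\ref{lem:surrogate}(i) puts the learned step in the same form as the hypothesis \eqref{eq:kkt}, so the two can be compared at once.
It also holds at every $q$, so it identifies cluster points without any appeal to maximal monotonicity.
\end{remark}

\begin{table}[tb]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|P{0.13\linewidth}|P{0.26\linewidth}|P{0.26\linewidth}|P{0.22\linewidth}|}
\hline
Task & \citet{nguyen2026} & Reflection route & This paper\\
\hline
Construct $\hat f$ & Biconjugation; duality of smoothness and strong convexity; conjugate of an infimal convolution & Moreau's characterization, by conjugate calculus & Upper tangent bound of $g$ in \eqref{eq:fhat}\\
\hline
Interpret the learned step & Gradient formula for envelopes & Gradient formula; firm nonexpansiveness of proximal maps & Lower tangent bound of $g$ in \eqref{eq:fhat}\\
\hline
Prove convergence & Eckstein--Bertsekas theorem (dual splitting and the proximal point method) & Nonexpansive reflections; Krasnosel'ski\u{\i}--Mann theorem; matching fixed points with solutions & One expanded square and one convergent subsequence\\
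\hline
\end{tabular}
\caption{What three proofs of Theorem~\ref{thm:main} rely on.}
\label{tab:compare}
\end{table}

The central estimate of the proof does not involve the $w$-update, so it is available for sMEL-ADMM as well.
For that algorithm the optimality condition assumed by \citet{nguyen2026} is
\begin{equation}
\label{eq:kkt-split}
\hat\alpha^\star\in\partial\hat f(\hat z^\star),\qquad
-\hat\alpha^\star-\hat\beta^\star\in N_\calZ(\hat z^\star),\qquad
\hat\beta^\star\in N_\calA(\hat z^\star).
\end{equation}
Adding the two normal-cone inequalities on $\barZ$ shows that \eqref{eq:kkt-split} implies \eqref{eq:kkt}.

\begin{proposition}
\label{prop:split}
Let $L\le\rho$ and $\gamma\in(0,2)$, and suppose that \eqref{eq:kkt-split} has a solution.
For every initial point, the sMEL-ADMM iterates satisfy $\hat z^i,w^i,v^i\to\hat z^\star$, $\alpha^i\to\hat\alpha^\star$, and $\beta^i\to\hat\beta^\star$ for some solution of \eqref{eq:kkt-split}.
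In particular, $\hat z^\star$ solves \eqref{eq:surrogate}.
\end{proposition}
\noindent{\bf Proof}: Given in Appendix~\ref{appx:split}.

\begin{remark}
The corresponding result of \citet{nguyen2026} assumes $L<\rho$ and $\gamma=1$.
Proposition~\ref{prop:split} is a by-product and is not needed for Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Convergence of MEL-ADMM follows from the two tangent bounds of the learned model, the first-order condition for a projection, and the Bolzano--Weierstrass theorem.
Working with the updates themselves also isolates the one term through which the constraints act.
Bounding that term for the split projections extends the guarantee to over-relaxed sMEL-ADMM.

\appendix

\section{Proof of Lemma~\ref{lem:surrogate}}
\label{appx:lemma}

In all appendices we take $\rho=1$.
This loses nothing: dividing the functions and the multipliers by $\rho$ turns every definition, update, and optimality condition above into its version with $\rho=1$.

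For all $q,d\in\R^n$,
\begin{equation}
\label{eq:tangent}
0\le g(q+d)-g(q)-\ip{\nabla g(q)}{d}\le\tfrac12\|d\|^2.
\end{equation}
The lower bound is convexity.
The upper bound holds because the middle term equals $\int_0^1\ip{\nabla g(q+td)-\nabla g(q)}{d}\,dt$ and $L\le1$.

\medskip
\textit{Part (i):}
Fix $q$, and put $p=\nabla g(q)$ and $z=q-p$.
The upper bound in \eqref{eq:tangent} with $d=u-p$ reads $g(z+u)-\frac12\|u\|^2\le g(q)-\frac12\|p\|^2$, with equality at $u=p$.
Hence
\begin{equation}
\label{eq:value}
\hat f(z)=g(q)-\tfrac12\|p\|^2.
\end{equation}
For any $d$, take $u=p$ in the supremum defining $\hat f(z+d)$ and use the lower bound in \eqref{eq:tangent}:
\[
\hat f(z+d)\ge g(q+d)-\tfrac12\|p\|^2\ge\hat f(z)+\ip pd.
\]
Thus $p\in\partial\hat f(z)$.

\medskip
\textit{Part (ii), existence:}
The function $\hat f$ is a supremum of continuous convex functions, and it is finite somewhere by \eqref{eq:value}.
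So $\hat f\in\Gamma_0(\R^n)$.
Taking $u=q-y$ in the supremum defining $\hat f(y)$ gives $\hat f(y)+\frac12\|q-y\|^2\ge g(q)$, with equality at $y=z$ by \eqref{eq:value}.
Hence $M_1\hat f=g$.

\medskip
\textit{Part (ii), uniqueness:}
Here, and nowhere else, we use the separation fact that each $h\in\Gamma_0(\R^n)$ is the pointwise supremum of its affine minorants \citep[Theorem~12.1]{rockafellar1970}.
Suppose that $M_1h=g$.
Then $g(z+u)\le h(z)+\frac12\|u\|^2$ for all $z,u$, so $\hat f\le h$.
If $\ell\le h$ is affine with gradient $u$, then for every $z$,
\[
g(z+u)\ge\min_y\big\{\ell(y)+\tfrac12\|z+u-y\|^2\big\}=\ell(z)+\tfrac12\|u\|^2.
\]
So $\ell\le\hat f$, and the supremum over $\ell$ gives $h\le\hat f$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{appx:main}

Take any primal-dual solution $(\hat z^\star,\hat\alpha^\star)$ as a reference point, and set
\[
x^i=w^i-\hat z^\star,\qquad y^i=\alpha^i-\hat\alpha^\star,\qquad V^i=\|x^i-y^i\|^2.
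\]
By \eqref{eq:mel-z}, the residual $r^i=\hat z^{i+1}-w^i$ satisfies
\begin{equation}
\label{eq:residual}
r^i=\alpha^i-\nabla g(w^i+\alpha^i).
\end{equation}

\textit{The learned step:}
Lemma~\ref{lem:surrogate}(i) at $q=w^i+\alpha^i$ says that $\alpha^i-r^i\in\partial\hat f(w^i+r^i)$.
Since $\hat\alpha^\star\in\partial\hat f(\hat z^\star)$, inequality \eqref{eq:mono} gives $\ip{x^i+r^i}{y^i-r^i}\ge0$, that is,
\[
\ip{x^i-y^i}{r^i}\le\ip{x^i}{y^i}-\|r^i\|^2.
\]
By \eqref{eq:mel-alpha} and \eqref{eq:mel-relax}, $w^{i+1}-\alpha^{i+1}=\tilde z^{i+1}-\alpha^i=w^i-\alpha^i+\gamma r^i$.
Therefore
\begin{equation}
\label{eq:square}
V^{i+1}=\|x^i-y^i+\gamma r^i\|^2\le V^i+2\gamma\ip{x^i}{y^i}-\gamma(2-\gamma)\|r^i\|^2.
\end{equation}

\textit{The projection:}
The point projected in \eqref{eq:mel-w} equals $w^{i+1}-\alpha^{i+1}$, so \eqref{eq:proj} gives $-\alpha^i\in N_{\barZ}(w^i)$ for $i\ge1$.
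Since $-\hat\alpha^\star\in N_{\barZ}(\hat z^\star)$, inequality \eqref{eq:mono} gives $\ip{x^i}{y^i}\le0$.
Hence, for $i\ge1$,
\begin{equation}
\label{eq:descent}
\|x^i\|^2+\|y^i\|^2\le V^i,\qquad V^{i+1}\le V^i-\gamma(2-\gamma)\|r^i\|^2.
\end{equation}

\textit{The limit:}
As $\gamma(2-\gamma)>0$, \eqref{eq:descent} shows that $(w^i,\alpha^i)$ is bounded and that $r^i\to0$.
Let $(w,\alpha)$ be the limit of a convergent subsequence.
Then $-\alpha\in N_{\barZ}(w)$, and \eqref{eq:residual} gives $\alpha=\nabla g(w+\alpha)$.
By Lemma~\ref{lem:surrogate}(i) at $q=w+\alpha$, we have $\alpha\in\partial\hat f(w)$.
So $(w,\alpha)$ is a primal-dual solution, and we may take it as the reference point.
With this choice, $(V^i)_{i\ge1}$ is nonincreasing and tends to zero along the subsequence, so $V^i\to0$.
By \eqref{eq:descent}, $(w^i,\alpha^i)\to(w,\alpha)$, and then $\hat z^{i+1}=w^i+r^i\to w$.
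\hfill$\square$

\section{Proof of Proposition~\ref{prop:split}}
\label{appx:split}

Take any solution of \eqref{eq:kkt-split} as a reference point, and define $x^i,y^i,V^i,r^i$ as in Appendix~\ref{appx:main}.
Relations \eqref{eq:residual} and \eqref{eq:square} still hold, because they did not use \eqref{eq:mel-w}.
It remains to bound $\ip{x^i}{y^i}$.

\medskip
\textit{The projections:}
Apply \eqref{eq:proj} to \eqref{eq:smel-w} and \eqref{eq:smel-v}, double the first normal vector, and substitute \eqref{eq:mel-alpha} and \eqref{eq:smel-beta}.
For $i\ge1$ this gives
\begin{equation}
\label{eq:normals}
-\alpha^i-\beta^i-(v^i-v^{i-1})\in N_\calZ(w^i),\qquad\beta^i\in N_\calA(v^i).
\end{equation}
Put $e^i=v^i-\hat z^\star$, $c^i=\beta^i-\hat\beta^\star$, and $t^i=e^i+c^i$.
The normal cone of $\calA$ is $(\ker A)^\perp$ at each of its points, so $e^i\in\ker A$ and $c^i\in(\ker A)^\perp$ for $i\ge1$.
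Also $x^i=e^i+(c^i-c^{i-1})$ by \eqref{eq:smel-beta}.
For $i\ge2$, inequality \eqref{eq:mono} for $N_\calZ$, followed by orthogonality, yields
\begin{align*}
\ip{x^i}{y^i}&\le-\ip{x^i}{c^i+(e^i-e^{i-1})}\\
&=-\ip{e^i}{e^i-e^{i-1}}-\ip{c^i}{c^i-c^{i-1}}=-\ip{t^i}{t^i-t^{i-1}}.
\end{align*}
Equivalently,
\begin{equation}
\label{eq:cross}
2\ip{x^i}{y^i}\le\|t^{i-1}\|^2-\|t^i\|^2-\|t^i-t^{i-1}\|^2.
\end{equation}
Let $W^i=V^i+\gamma\|t^{i-1}\|^2$.
For $i\ge2$, \eqref{eq:square} and \eqref{eq:cross} give
\begin{gather}
W^{i+1}\le W^i-\gamma(2-\gamma)\|r^i\|^2-\gamma\|t^i-t^{i-1}\|^2,\label{eq:W-descent}\\
\|x^i\|^2+\|y^i\|^2+\|e^i\|^2+\|c^i\|^2=V^i+2\ip{x^i}{y^i}+\|t^i\|^2\le V^i+\|t^{i-1}\|^2\le\tfrac2\gamma W^i.\label{eq:W-bound}
\end{gather}

\textit{The limit:}
These bounds show that the iterates are bounded, that $r^i\to0$, and that $t^i-t^{i-1}\to0$.
By orthogonality, $v^i-v^{i-1}\to0$ and $w^i-v^i=\beta^i-\beta^{i-1}\to0$.
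Choose a subsequence along which $(w^i,\alpha^i,\beta^i)\to(w,\alpha,\beta)$.
Along it we also have $v^i,v^{i-1}\to w$ and $\beta^{i-1}\to\beta$.
By \eqref{eq:normals}, \eqref{eq:residual}, and Lemma~\ref{lem:surrogate}(i), the triple $(w,\alpha,\beta)$ satisfies \eqref{eq:kkt-split}.
Take it as the reference point.
Then $W^i\to0$ along the subsequence, and hence along the whole sequence by \eqref{eq:W-descent}.
The claimed limits follow from \eqref{eq:W-bound} and $\hat z^{i+1}=w^i+r^i$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Amos et~al.(2017)]{amos2017}
B.~Amos, L.~Xu, and J.~Z. Kolter.
Input convex neural networks.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Bauschke and Combettes(2010)]{bauschke2010}
H.~H. Bauschke and P.~L. Combettes.
The Baillon--Haddad theorem revisited.
\emph{Journal of Convex Analysis}, 17:781--787, 2010. arXiv:0906.0807.

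\bibitem[Boyd et~al.(2011)]{boyd2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein.
Distributed optimization and statistical learning via the alternating direction method of multipliers.
\emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.

\bibitem[Chen et~al.(2016)]{chen2016}
C.~Chen, B.~He, Y.~Ye, and X.~Yuan.
The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent.
\emph{Mathematical Programming}, 155:57--79, 2016.

\bibitem[Eckstein and Bertsekas(1992)]{eckstein1992}
J.~Eckstein and D.~P. Bertsekas.
On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators.
\emph{Mathematical Programming}, 55:293--318, 1992.

\bibitem[Eckstein and Yao(2015)]{eckstein2015}
J.~Eckstein and W.~Yao.
Understanding the convergence of the alternating direction method of multipliers: Theoretical and computational perspectives.
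\emph{Pacific Journal of Optimization}, 11(4):619--644, 2015.

\bibitem[Hertrich et~al.(2021)]{hertrich2021}
J.~Hertrich, S.~Neumayer, and G.~Steidl.
Convolutional proximal neural networks and plug-and-play algorithms.
\emph{Linear Algebra and its Applications}, 631:203--234, 2021. Numbering as in arXiv:2011.02281.

\bibitem[Hiriart-Urruty and Plazanet(1989)]{hiriart1989}
J.-B. Hiriart-Urruty and Ph.~Plazanet.
Moreau's decomposition theorem revisited.
\emph{Annales de l'Institut Henri Poincar\'e C, Analyse non lin\'eaire}, S6:325--338, 1989.

\bibitem[Hurault et~al.(2022)]{hurault2022}
S.~Hurault, A.~Leclaire, and N.~Papadakis.
Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2201.13256.

\bibitem[Lin et~al.(2026)]{lin2026}
J.~Lin, P.~J. Goulart, and L.~Furieri.
Learning over-relaxation policies for ADMM with convergence guarantees.
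arXiv:2604.26932, 2026.

\bibitem[Lions and Mercier(1979)]{lions1979}
P.-L. Lions and B.~Mercier.
Splitting algorithms for the sum of two nonlinear operators.
\emph{SIAM Journal on Numerical Analysis}, 16(6):964--979, 1979.

\bibitem[Moreau(1965)]{moreau1965}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem[Nguyen et~al.(2026)]{nguyen2026}
B.~Nguyen, T.~Tran, H.~D. Nguyen, and T.~X. Nghiem.
LEAF: A learning-enabled ADMM framework for accelerated convex optimization.
arXiv:2606.08993, 2026.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[Svaiter(2018)]{svaiter2018}
B.~F. Svaiter.
A simplified proof of weak convergence in Douglas--Rachford method to a solution of the underlying inclusion problem.
arXiv:1809.00967, 2018.

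\end{thebibliography}

\end{document}
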